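\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tM}{\widetilde{\mathcal{M}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hol}{Hol}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
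\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Holonomy versus Dimension in Random Dot Product Graphs:\\ Sharp Limits and Extremal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embeddings of a changing network are often compared by rotating each one onto its predecessor. For Random Dot Product Graphs (RDPGs) this alignment has holonomy: the network can return to its initial state while the latent positions come back rotated. Some families of networks are free of this effect and others are not. We ask how many parameters a family can have before holonomy is forced on it.
For $n$ nodes in $d$ latent dimensions, we prove that a smooth model with $m$ parameters and an $h$-dimensional holonomy group satisfies $m\le d+h+k(n-d)$, where $k$ is the largest integer with $\binom k2\le h$. Each group $\SO(k)$ attains the bound, and for $2\le k<d<n$ we determine all the extremal models.
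At one end, every model defined by at most $n-2$ independent constraints has full holonomy $\SO(d)$. With $n-1$ constraints and $n>d\ge3$, the only exceptions are the models with a fixed eigenvector, such as regular graphs. At the other end, a holonomy-free model has at most one parameter per node, whatever the latent dimension. For $d\ge3$, the nondegenerate models of this size are exactly those generated by solutions of the Darboux--Egorov system.
Finally, a sum-of-squares identity gives a Cram\'er--Rao bound on the failure of Procrustes alignment to close in any model with more than $n$ parameters.
\end{abstract}

\section{Introduction}\label{sec:intro}

A model for a temporal network specifies what may change and what stays fixed. Nodes may vary their activity while keeping their communities, rewire while keeping their degrees, or move freely.
In a Random Dot Product Graph \citep{young,athreya}, the edge probabilities are the entries of $P=XX^\top$, where the rows of $X\in\RR^{n\times d}$ are latent positions. Each of these choices then confines $P$ to a submanifold of the positive semidefinite matrices of rank $d$.

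Since $P$ determines $X$ only up to an orthogonal transformation, following the positions over time requires alignment. \citet{dallariva} treats Procrustes alignment as parallel transport in a principal bundle and identifies its holonomy as an obstruction to learning network dynamics. That paper contrasts two families. Polynomial dynamics move only the $d$ nonzero eigenvalues of $P$ and have no holonomy. Laplacian dynamics generically meet nonzero curvature, and are conjectured to give all of $\SO(d)$ unless the graph is regular.

The holonomy-free example is very small: it has $d$ degrees of freedom out of roughly $nd$. A modeller would like a richer family on which alignment remains consistent. We therefore ask: \textbf{how many parameters can a network model have before holonomy is unavoidable?}

We answer this with one inequality. If a model has dimension $m$ and its holonomy group has dimension $h$, then
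\begin{equation}\label{eq:main}
m\le d+h+k(h)\,(n-d),\qquad k(h):=\max\Bigl\{k\ge1:\tbinom k2\le h\Bigr\}
\end{equation}
(Theorem~\ref{thm:main}). For $d=3$, the largest models with holonomy $\{I\}$, $\SO(2)$ and $\SO(3)$ have exactly $n$, $2n-2$ and $3n-3$ parameters. We develop \eqref{eq:main} in \textbf{three directions}:

\begin{enumerate}
\item \textbf{Rigidity and full holonomy} (Section~\ref{sec:rigid}). Let $n>d\ge3$. An extremal model with $h=\binom k2$ and $2\le k<d$ splits along a fixed subspace of $\RR^n$. At least $n-1$ constraints are needed to lose any holonomy, and the only way to do it with exactly $n-1$ is to fix an eigenvector.
\item \textbf{The largest holonomy-free models} (Section~\ref{sec:flat}). These have $n$ parameters, and degree correction is the simplest. For $d\ge3$, all nondegenerate examples come from one integrable system, which does not depend on $d$.
\item \textbf{The size of the effect} (Section~\ref{sec:stat}). Beyond $n$ parameters, the total squared curvature is bounded below by an explicit multiple of $m(m-n)/n$. Sampling noise alone then makes Procrustes alignment inconsistent around a triangle.
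\end{enumerate}

Earlier work computes the holonomy of particular spaces. The connection is the zero angular momentum connection of particle mechanics, for which \citet{guichardet} found full holonomy on the unconstrained space; \citet{abdelgalil} treat $n=d$ in the setting of Gaussian optimal transport. Holonomy therefore distinguishes families only when the loops are restricted. The closest recent result is that of \citet[Theorem~7.3]{bisson}, who compute the holonomy over fixed-rank correlation matrices. Our results apply to all submanifolds at once. For $n>d\ge3$ they give the identity component of the group in that example as a special case.

The zero-curvature end also has predecessors. The linear algebra behind the case $h=0$ of \eqref{eq:main} is the theory of flat bilinear forms of \citet{cartan} and \citet{moore}, and we use Moore's lemma on regular elements. \citet{matsumoto} characterizes holonomy-free families of full-rank quantum states by commuting generators. \citet{carlson} study the same bracket over $\mathbb C$ and describe integral manifolds through commuting Hessians. The Darboux--Egorov system, its linear problem and its dressing transformations are well known \citep{tsarev,dubrovin,terng}, and for $n=d$ our holonomy-free models are closely related to the curved flats of \citet{ferus}. To our knowledge, the inequality for $h>0$, its equality cases, the threshold for full holonomy, the classification for $n>d$ and the quantitative bounds are new.

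\textbf{Paper outline.}
Section~\ref{sec:models} defines the holonomy of a model and gives examples. Section~\ref{sec:bound} proves \eqref{eq:main}. Sections~\ref{sec:rigid}--\ref{sec:stat} follow the three directions above, and Section~\ref{sec:disc} lists what remains open. Two computations are deferred to Appendix~\ref{app}.

\textbf{Notation.}
$\cE$ is the set of $n\times d$ matrices of rank $d$, and $\cB=\{XX^\top:X\in\cE\}$, so $\dim\cB=nd-\binom d2$. The open subset where $0<P_{ij}<1$ for all $i,j$ is $\cB_+$. We write $G=X^\top X$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Matrix norms and inner products are Frobenius. For a subspace $R\subset\RR^d$, $\so(R)$ consists of the skew-symmetric matrices that vanish on $R^\perp$. The derivative in direction $V$ is $D_V$, standard basis vectors are $\varepsilon_a$, and $\iota,\gamma$ index latent coordinates.

\textbf{Standing assumptions.}
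\begin{enumerate}
\item[\textbf{(S1)}] $n\ge d\ge2$.
\item[\textbf{(S2)}] Submanifolds are smooth, connected and injectively immersed. Paths are piecewise smooth.
\end{enumerate}
The upper bounds hold on all of $\cB$. The examples showing sharpness pass through any prescribed point of $\cB_+$, so the probability constraint does not improve them.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Result} & \textbf{Content} & \textbf{Scope}\\
\midrule
Theorem~\ref{thm:main} & Dimension bound & Every model\\
Theorem~\ref{thm:rigid} & All extremal models for $h=\binom k2$ & $2\le k<d<n$\\
Theorem~\ref{thm:full}(1) & Full holonomy in codimension $\le n-2$ & Every model\\
Theorem~\ref{thm:full}(2) & All exceptions in codimension $n-1$ & $n>d\ge3$\\
Theorem~\ref{thm:egorov} & Largest holonomy-free models & $d\ge3$, nondegenerate points\\
Theorem~\ref{thm:sos} & Curvature lower bound & Every model\\
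Corollary~\ref{cor:crb} & Cram\'er--Rao bound for alignment & Regular asymptotically normal estimators\\
\bottomrule
\end{tabular}
\caption{The main results and their scope. All are proved below.}
\end{table}

\section{Models and their holonomy}\label{sec:models}

\subsection{Connection and curvature}

We use the connection of \citet{dallariva} on the principal $O(d)$-bundle $\cE\to\cB$; see also \citet{massart}. Define a \textbf{bracket} and a Lyapunov operator by
\[
\{Y,Z\}=Y^\top Z-Z^\top Y\in\so(d),\qquad \cL_G(\Omega)=G\Omega+\Omega G .
\]
In an eigenbasis of $G$, the operator $\cL_G$ multiplies the $(\iota,\gamma)$ entry by $\lambda_\iota+\lambda_\gamma$. It is therefore self-adjoint and invertible on $\so(d)$. The connection form and the horizontal space are
\[
\omega_X(V)=\cL_G^{-1}\{X,V\},\qquad \cH_X=\{Z\in\RR^{n\times d}: X^\top Z\text{ is symmetric}\}.
\]
Two Procrustes-aligned configurations satisfy $\{X,X'\}=0$, so horizontality is the infinitesimal form of Procrustes alignment.

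Let $Y,Z$ be horizontal vector fields. Differentiating $\{X,Z\}=0$ along $Y$ gives $\{X,D_YZ\}=-\{Y,Z\}$. Hence the curvature is
\begin{equation}\label{eq:curv}
\cF_X(Y,Z):=-\omega_X([Y,Z])=2\,\cL_G^{-1}\{Y,Z\}.
\end{equation}
For symmetric generators $M_1,M_2$, the bracket $\{M_1X,M_2X\}=X^\top[M_1,M_2]X$ is the projected commutator of \citet{dallariva}.

\subsection{Restricting the loops}

\begin{definition}[Model and Its Holonomy]
A \textbf{model} is a submanifold $\cM\subset\cB$. Fix $X_0$ above a point $P_0\in\cM$. The group $\Hol^0(\cM)$ consists of all $Q$ such that $X_0Q$ is the endpoint of the horizontal lift, from $X_0$, of a loop at $P_0$ that is contractible in $\cM$. The model is \textbf{flat}, or holonomy-free, if this group is trivial.
\end{definition}

For $X$ above $P\in\cM$, let $W_X\subset\cH_X$ be the horizontal lift of $T_P\cM$. Let $\tM$ be the set of points reached from $X_0$ by horizontal lifts of paths in $\cM$. We use three standard facts \citep[Chapter~II, Theorems~4.2, 7.1 and~8.1]{kn}:
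\begin{enumerate}
\item[\textbf{(H1)}] $\Hol^0(\cM)$ is a connected Lie subgroup of $\SO(d)$. We write $\hh$ for its Lie algebra.
\item[\textbf{(H2)}] $\tM$ is a connected immersed submanifold of $\cE$, with $T_X\tM=W_X\oplus X\hh$.
\item[\textbf{(H3)}] (Ambrose--Singer) $\hh$ is spanned by the values $\cF_X(Y,Z)$ with $X\in\tM$ and $Y,Z\in W_X$.
\end{enumerate}
Throughout, $m=\dim\cM$ and $h=\dim\hh$. By (H2), the lift $\tM$ of a flat model has horizontal tangent spaces. Conversely, a submanifold of $\cE$ with horizontal tangent spaces projects locally onto a flat model of the same dimension.

\subsection{Two families of examples}

\textbf{Degree correction.}
Let each node change its activity but not its direction, as in the degree-corrected blockmodel \citep{karrer}:
\[
X(\theta)=\diag(e^{\theta_1},\dots,e^{\theta_n})X_0,
\]
where $X_0$ has no zero row. The velocities $\partial_aX=\varepsilon_a\varepsilon_a^\top X$ are horizontal and independent. This is a flat model with $m=n$.

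\textbf{Split models.}
Write $d=k_1+\dots+k_p$ with $k_i\ge1$. Fix an orthogonal decomposition $\RR^n=F_1\oplus\dots\oplus F_p$ with $\dim F_i=k_i$ for $i\ge2$. The \emph{split model of type $(k_1,\dots,k_p)$} consists of all $P_1\oplus\dots\oplus P_p$, where $P_i$ is positive semidefinite of rank $k_i$ on $F_i$. One passes through any $P_0\in\cB$: group the eigenvectors of $P_0$ and add its kernel to $F_1$.

\begin{proposition}[Holonomy of Split Models]\label{prop:split}
Every connected open piece of a split model has
\[
\Hol^0=\SO(k_1)\times\dots\times\SO(k_p),\qquad m=d+\sum_i\tbinom{k_i}2+k_1(n-d).
\]
\end{proposition}

\begin{proof}
The first factor has dimension $k_1(n-d)+\binom{k_1+1}2$ and the others have dimension $\binom{k_i+1}2$. Take lifts $X=[X_1,\dots,X_p]$ with $\col(X_i)\subset F_i$. Then $X_i^\top\dot X_j=0$ for $i\ne j$, so a path is horizontal exactly when each block is. The holonomy thus lies in the stated product.

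For block-diagonal symmetric $S$, the vector $XG^{-1/2}SG^{1/2}$ lies in $W_X$. The bracket of two such vectors is $G^{1/2}[S,S']G^{1/2}$. Commutators of symmetric matrices span the skew-symmetric matrices in each block, so \eqref{eq:curv} and (H3) give the whole product.
\end{proof}

\section{The dimension obstruction}\label{sec:bound}

By \eqref{eq:curv}, bounding $h$ from below amounts to finding many independent brackets in $W_X$. We do this by freezing one generic latent coordinate at a time.

\subsection{Counting brackets}

For a subspace $V\subset\RR^{n\times d}$, let $\cC(V)$ be the span of all $\{Y,Z\}$ with $Y,Z\in V$. For $u\in\RR^d$, let $Vu\subset\RR^n$ be the space of all $Yu$ with $Y\in V$. Call $u$ \emph{regular} for $V$ if $\dim Vu$ is as large as possible. Regular vectors form a dense open set, since their complement is defined by the vanishing of minors.

\begin{lemma}[\citealp{moore}]\label{lem:moore}
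If $u$ is regular for $V$ and $Z\in V$ satisfies $Zu=0$, then $\col(Z)\subset Vu$.
\end{lemma}

\begin{proof}
Let $Y_1u,\dots,Y_su$ be a basis of $Vu$, and suppose $Zv\notin Vu$. For small $t\ne0$, the vectors $Y_i(u+tv)$ and $Zv=t^{-1}Z(u+tv)$ are $s+1$ independent elements of $V(u+tv)$. This contradicts regularity.
\end{proof}

Now fix $X\in\cE$ and a nonzero subspace $W\subset\cH_X$. Put $W_0=W$. While $W_{j-1}\ne0$, choose any $u_j$ regular for $W_{j-1}$ and set
\[
W_j=\{Z\in W_{j-1}:Zu_j=0\},\qquad s_j=\dim W_{j-1}u_j\ge1 .
\]
The process stops with $W_\ell=0$, and $\dim W=s_1+\dots+s_\ell$. The $s_j$ play the role of Cartan characters. We also record the latent directions in which $W_j$ still moves:
\[
R_j=\sum_{Z\in W_j}\col(Z^\top),\qquad r_j=\dim R_j .
\]
Thus $R_j^\perp$ is the common kernel of the matrices in $W_j$. The same number $r_j$ bounds the next character from above and the number of new brackets from below.

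\begin{proposition}[Bracket Count]\label{prop:count}
For $1\le j\le\ell-1$,
\[
r_j\ge\ell-j,\qquad s_{j+1}\le n-d+r_j,\qquad \dim\cC(W_{j-1})\ge\dim\cC(W_j)+r_j .
\]
Consequently, with $\rho=r_1+\dots+r_{\ell-1}$,
\begin{equation}\label{eq:chain}
\dim W\le s_1+\rho+(\ell-1)(n-d)\le d+\rho+\ell(n-d),
\qquad \tbinom\ell2\le\rho\le\dim\cC(W).
\end{equation}
\end{proposition}

\begin{proof}
The common kernels increase with $j$, and $u_{j+1}$ lies in $R_{j+1}^\perp$ but not in $R_j^\perp$. So $r_j>r_{j+1}$. Since $r_\ell=0$, the first inequality follows.

Let $Z\in W_j$ and $v\in R_j^\perp$. Horizontality gives $Z^\top Xv=X^\top Zv=0$. Hence $W_ju_{j+1}$ is orthogonal to $XR_j^\perp$, which has dimension $d-r_j$. This is the second inequality.

For the third, consider the linear map $\cC(W_{j-1})\to\RR^d$ given by $A\mapsto Au_j$. It vanishes on $\cC(W_j)$. For $Z\in W_j$ and $Y\in W_{j-1}$,
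\[
\{Z,Y\}u_j=Z^\top(Yu_j).
\]
By Lemma~\ref{lem:moore}, the vectors $Yu_j$ include all of $\col(Z)$. The image of the map therefore contains $\col(Z^\top Z)=\col(Z^\top)$ for every $Z\in W_j$, so it contains $R_j$.

Summing the three inequalities over $j$ and using $s_1\le n$ gives \eqref{eq:chain}.
\end{proof}

\subsection{The bound and its sharpness}

\begin{theorem}[Dimension versus Holonomy]\label{thm:main}
Every model satisfies $m\le d+h+k(h)(n-d)$. In particular, a flat model has $m\le n$.

Conversely, let $h=\binom k2+j$ with $0\le j<k$ and $k+2j\le d$. Through every point of $\cB_+$ there is a model that has this value of $h$ and attains the bound. This includes $h=\binom k2$ for every $1\le k\le d$.
\end{theorem}

\begin{proof}
We may assume $m>0$. Apply Proposition~\ref{prop:count} to $W=W_X$ for some $X\in\tM$. By \eqref{eq:curv} and (H3),
\begin{equation}\label{eq:incl}
\cC(W_X)\subset\cL_G(\hh).
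\end{equation}
So $\binom\ell2\le\rho\le h$, whence $\ell\le k(h)$, and \eqref{eq:chain} gives the bound. For the converse, use Proposition~\ref{prop:split} with a first block of size $k$, then $j$ blocks of size two, and the remaining blocks of size one.
\end{proof}

For the remaining values of $h$, the split model of type $(k(h),1,\dots,1)$ has holonomy of dimension at most $h$ and comes within $k(h)-1$ of the bound.

\begin{remark}
\textbf{Families of dynamics.} Proposition~\ref{prop:count} concerns a single state $X$, so it applies to any collection of horizontal dynamics $\dot X=M(X)X$. Inequality \eqref{eq:main} then holds with $m$ the dimension of the span of their velocities and $h$ the dimension of the span of their projected commutators. The proof needs real scalars, through $\col(Z^\top Z)=\col(Z^\top)$. Over $\mathbb C$, for even $n$, the bracket vanishes on subspaces of $\mathbb C^{n\times d}$ of dimension $nd/2$ \citep{carlson}.
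\end{remark}

\section{Rigidity and full holonomy}\label{sec:rigid}

\subsection{Extremal models split}

The next theorem assumes nothing about the holonomy group except its dimension.

\begin{theorem}[Rigidity of Extremal Models]\label{thm:rigid}
Let $2\le k<d<n$. Suppose that a model has $h\le\binom k2$ and $m=d+\binom k2+k(n-d)$. Then:
\begin{enumerate}
\item $\Hol^0(\cM)$ is conjugate to the standard subgroup $\SO(k)\subset\SO(d)$.
\item There is a fixed subspace $F\subset\RR^n$ of dimension $d-k$ such that every $P\in\cM$ has the form $P_1\oplus P_2$ on $F^\perp\oplus F$, with $P_1$ of rank $k$ and $P_2$ positive definite.
\item Locally, $\cM$ is the product of an open set of such $P_1$ and a flat $(d-k)$-dimensional family of such $P_2$.
\end{enumerate}
Conversely, every product as in (3) has these values of $m$ and $h$.
\end{theorem}

For a subspace $R\subset\RR^d$ of dimension $r$, let $\cH_X(R)$ be the space of horizontal vectors that vanish on $R^\perp$. Its elements are exactly the matrices $XG^{-1}S+B$ with $S$ symmetric, $X^\top B=0$, and both $S$ and $B$ vanishing on $R^\perp$. It is therefore spanned by
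\begin{equation}\label{eq:gens}
XG^{-1}ww^\top\quad\text{and}\quad bw^\top,\qquad w\in R,\ \ b\perp\col(X),
\end{equation}
and has dimension $\binom{r+1}2+r(n-d)$.

\begin{proof}
\textbf{Step 1: the tangent space at one point.}
Fix $X\in\tM$ and write $W=W_X$. We show that there is a $k$-dimensional subspace $R\subset\RR^d$ such that, with $K=R^\perp$,
\begin{equation}\label{eq:point}
\cL_G(\hh)=\so(R),\qquad \cH_X(R)\subset W,\qquad YK\subset XK\ \text{ for all }Y\in W .
\end{equation}

Run the construction of Section~\ref{sec:bound} from any regular $u=u_1$. By \eqref{eq:chain} and \eqref{eq:incl}, $\rho\le\binom k2$ and $\ell\le k$. Since $n>d$, the value of $m$ forces
\[
\ell=k,\qquad s_1=n,\qquad \rho=\dim\cC(W)=h=\tbinom k2 .
\]
In particular $\cC(W)=\cL_G(\hh)$ and $r_1=k-1$. Write $R(u)$ for $R_1$; it is orthogonal to $u$. We have $W_1\subset\cH_X(R(u))$, and both spaces have dimension $m-n=\binom k2+(k-1)(n-d)$. Hence
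\begin{equation}\label{eq:sub}
\cH_X(R(u))\subset W\qquad\text{for every regular }u .
\end{equation}

Let $R$ be the span of all the $R(u)$. By \eqref{eq:sub} and linearity, $bw^\top\in W$ for all $w\in R$ and $b\perp\col(X)$. Taking $b$ to be a unit vector gives $\{bw^\top,bw'^\top\}=ww'^\top-w'w^\top$. So $\so(R)\subset\cC(W)$, and $\dim R\le k$. On the other hand, for regular $u\notin R^\perp$, the hyperplane $R\cap u^\perp$ of $R$ contains the $(k-1)$-dimensional space $R(u)$. Therefore $\dim R=k$, $\cC(W)=\so(R)$, and $R(u)=R\cap u^\perp$ for all such $u$.

Given $w\in R$, choose a nonzero $u_0\in R$ orthogonal to $w$, which is possible because $k\ge2$. Let $u\to u_0$ through regular vectors. The projection $w_u$ of $w$ onto $R\cap u^\perp$ tends to $w$, and $XG^{-1}w_uw_u^\top\in W$ by \eqref{eq:sub}. Thus $W$ contains all the generators \eqref{eq:gens}, and $\cH_X(R)\subset W$.

Finally, let $Y\in W$, $v\in K$ and $Z\in\cH_X(R)$. Since $\{Z,Y\}\in\so(R)$, we have $0=\{Z,Y\}v=Z^\top Yv$. The columns of these $Z$ span $XG^{-1}R\oplus\col(X)^\perp=(XK)^\perp$. So $Yv\in XK$, which completes \eqref{eq:point}.

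\textbf{Step 2: removing the Lyapunov operator.}
Step 1 identifies $\cL_G(\hh)$. To identify $\hh$ itself, we use the fact that vector fields on $\tM$ are closed under the Lie bracket.

The space $K=K_X$ is the common kernel of $\cL_G(\hh)$ and has constant dimension, so it depends smoothly on $X\in\tM$. Let $\Pi$ be the orthogonal projection onto $R=R_X$. Choose local smooth sections $v$ of $K$, $w$ of $R$, and $b\ne0$ of $\col(X)^\perp$. By \eqref{eq:point}, the fields
\[
B=bw^\top,\qquad Z=XG^{-1}\Pi
\]
are tangent to $\tM$. They satisfy $Bv=Zv=0$, $D_BG=0$ and $D_ZG=2\Pi$.

For fixed $\Omega\in\hh$, differentiate $\cL_G(\Omega)v=0$ along a tangent field $V$:
\begin{equation}\label{eq:diff}
\bigl((D_VG)\Omega+\Omega(D_VG)\bigr)v+\cL_G(\Omega)\,D_Vv=0 .
\end{equation}
Taking $V=B$ shows that $D_Bv\in K$, so $Z\,D_Bv=0$. Differentiating $Bv=0$ and $Zv=0$ now gives
\[
[Z,B]\,v=(D_ZB)v-(D_BZ)v=-B\,D_Zv=-(w^\top D_Zv)\,b .
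\]
By (H2) and \eqref{eq:point}, every vector tangent to $\tM$ maps $v$ into $\col(X)$. Since $b\perp\col(X)$, we get $w^\top D_Zv=0$. As $w$ was arbitrary, $D_Zv\in K$. Equation \eqref{eq:diff} with $V=Z$ then reduces to $\Pi\Omega v=0$.

So each $\Omega\in\hh$ preserves $K$, and by skew-symmetry also $R$. Compressing $\cL_G(\Omega)\in\so(R)$ to $K$ gives $G_K\Omega_K+\Omega_KG_K=0$, where the compression $G_K$ is positive definite. Hence $\Omega_K=0$ and $\hh\subset\so(R)$. The dimensions agree, so $\hh=\so(R)$. This proves (1). It also shows that $R$ and $K$ do not depend on $X$, because $\hh$ does not.

\textbf{Step 3: the fixed subspace.}
For $v\in K$ and $\Omega\in\so(R)$ we have $0=\cL_G(\Omega)v=\Omega Gv$. Thus $GK\subset K$, that is, $XR\perp XK$. Every vector tangent to $\tM$ maps $K$ into $XK$: horizontal ones by \eqref{eq:point}, and vertical ones because $\hh K=0$. The subspace $F=XK$ is therefore constant on the connected manifold $\tM$. Writing $P=X\Pi X^\top+X(I-\Pi)X^\top$ proves (2).

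The vectors in $\cH_X(R)\subset W_X$ leave $P_2$ unchanged. Their number of dimensions, $\binom{k+1}2+k(n-d)$, is that of the manifold of all $P_1$. So each tangent space of $\cM$ contains the whole tangent space of the first factor, and $\cM$ is locally a product whose second factor has dimension $d-k$. As in Proposition~\ref{prop:split}, the holonomy of such a product is the product of the holonomies of its factors. The second factor is thus flat. This proves (3) and the converse.
\end{proof}

\subsection{The threshold for full holonomy}

\citet{dallariva} obtains full holonomy under the hypothesis that curvature values span $\so(d)$. For a model of small codimension, no such hypothesis needs to be checked.

\begin{theorem}[Full Holonomy from Codimension]\label{thm:full}
Let $\cM$ be a model of codimension $q$ in $\cB$.
\begin{enumerate}
\item If $q\le n-2$, then $\Hol^0(\cM)=\SO(d)$.
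\item Let $q=n-1$ and $n>d\ge3$. Then $\Hol^0(\cM)\ne\SO(d)$ if and only if some fixed nonzero vector is an eigenvector, with positive eigenvalue, of every $P\in\cM$. In that case $\cM$ is an open piece of a split model of type $(d-1,1)$, and its group is $\SO(d-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $\hh\ne\so(d)$. For $d\ne4$, every proper subalgebra of $\so(d)$ has dimension at most $\binom{d-1}2$ \citep{ms}. For $d=4$ and $h\ge4$, Lemma~\ref{lem:four} in Appendix~\ref{app} gives $m\le2n-1$. Then $q\ge2n-5\ge n-1$, and the last inequality is strict for $n>4$. This case is therefore excluded by the hypotheses of both parts.

So we may assume $h\le\binom{d-1}2$. Theorem~\ref{thm:main} gives
\[
m\le d+\tbinom{d-1}2+(d-1)(n-d)=\dim\cB-(n-1),
\]
which proves (1). In the setting of (2), equality holds, and Theorem~\ref{thm:rigid} with $k=d-1$ supplies the fixed eigenvector.

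Conversely, a model with such an eigenvector lies in a split model of type $(d-1,1)$. If $q=n-1$, the two have the same dimension, and Proposition~\ref{prop:split} applies.
\end{proof}

\subsection{Familiar network models}

\begin{corollary}[Memberships, Degrees and Norms]\label{cor:models}
Let $n>d\ge3$, and let $\delta\in\RR^n$ have positive entries. Connected open pieces of the following sets have the stated groups $\Hol^0$.
\begin{enumerate}
\item Mixed membership, $\{P\in\cB:\one\in\col(P)\}$: the group is $\SO(d)$.
\item A prescribed degree profile, $\{P\in\cB_+:P\one\in\RR\delta\}$: the group is $\SO(d-1)$ if $\delta\in\RR\one$, and $\SO(d)$ otherwise.
\item A prescribed norm profile, $\{P\in\cB:(P_{11},\dots,P_{nn})^\top\in\RR\delta\}$: the group is $\SO(d)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first set has codimension $n-d\le n-2$. For the other two, consider $\dot P=\diag(z)P+P\diag(z)$. It changes $P\one$ by $(\diag(P\one)+P)z$ and $P_{ii}$ by $2P_{ii}z_i$. Both expressions are invertible in $z$ on the respective sets, so both sets are smooth of codimension $n-1$.

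Suppose that the group is not $\SO(d)$, and let $f$ be the eigenvector given by Theorem~\ref{thm:full}. Then $by^\top+yb^\top$ is tangent to the model for all $b\perp f$ and all $y\in U:=\col(P)\cap f^\perp$. Note that $\dim U=d-1\ge2$.

In case (3), take $b=y\ne0$ with first entry zero. The diagonal of $yy^\top$ is not in $\RR\delta$, a contradiction. In case (2), let $b$ be the projection of $\one$ onto $f^\perp$. Then
\[
(by^\top+yb^\top)\one=(bb^\top+\|b\|^2I)\,y
\]
must lie in the line $\RR\delta$ for every $y\in U$. This forces $b=0$, so $f$ and $\delta$ are multiples of $\one$. Conversely, if $\delta\in\RR\one$, then $\one$ is a fixed eigenvector.
\end{proof}

A horizontal path stays horizontal when multiplied by a positive scalar function. The groups in (2) and (3) are therefore unchanged if the degrees, or the diagonal, must equal $\delta$ exactly. With $\delta=\one$, case (3) then covers the correlation matrices of \citet{bisson}. Case (2) shows that regular graphs, the exception for Laplacian dynamics in \citet{dallariva}, form a model of the largest possible dimension without full holonomy.

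\section{The largest holonomy-free models}\label{sec:flat}

Theorem~\ref{thm:rigid} omits $k=1$, where the answer is different: flat models with $n$ parameters need not split.

\subsection{Commuting Hessians}

The following description is a real, homogeneous analogue of the construction of \citet{carlson}.

\begin{proposition}[Generating Functions]\label{prop:hess}
Let $\cM$ be flat with $m=n$. Near any point, after a constant rotation of the latent space, $\tM$ is a graph
\[
X(x)=[\,x,\nabla f_2(x),\dots,\nabla f_d(x)\,]
\]
over an open subset of $\RR^n$. Here $x^\top\nabla f_\iota=2f_\iota$, and the Hessians of $f_2,\dots,f_d$ commute at each point. Conversely, any such graph of rank $d$ projects locally onto a flat model with $m=n$.
\end{proposition}

\begin{proof}
Since $\cC(W_X)=0$, \eqref{eq:chain} gives $\ell=1$. So $Y\mapsto Yu$ is an isomorphism $W_X\to\RR^n$ for a regular unit vector $u$, which we rotate to $\varepsilon_1$. By the inverse function theorem, $\tM$ is locally a graph $[g_1(x),\dots,g_d(x)]$ with $g_1(x)=x$.

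Let $H_\iota$ be the Jacobian of $g_\iota$. The tangent vectors are $[H_1y,\dots,H_dy]$, and their brackets vanish exactly when every $H_\iota^\top H_\gamma$ is symmetric. As $H_1=I$, this says that the $H_\iota$ are symmetric and commute. Horizontality then reads $H_\gamma g_\iota=H_\iota g_\gamma$. Taking $\iota=1$ gives $g_\gamma=H_\gamma x$, so $f_\gamma=\frac12x^\top g_\gamma$ has gradient $g_\gamma$.

Conversely, differentiating $x^\top\nabla f_\iota=2f_\iota$ gives $g_\iota=H_\iota x$. Commuting Hessians then satisfy $H_\gamma g_\iota=H_\iota g_\gamma$.
\end{proof}

For $d=2$ there is only one Hessian, and the classification is complete: the models are given by one arbitrary homogeneous function, that is, one function of $n-1$ variables. For $d\ge3$, commutation is a nonlinear system of differential equations, which we now analyze.

\subsection{The Darboux--Egorov system}

Let $e_1,\dots,e_n$ be a common orthonormal eigenbasis of the $H_\iota$. Let $w_a\in\RR^d$ list the eigenvalues on $e_a$, and put $v_a=X^\top e_a=(e_a^\top x)w_a$. Then $W_X$ is spanned by the matrices $e_aw_a^\top$.

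\begin{definition}[Nondegenerate Point]
Let $d\ge3$. A flat model with $m=n$ is \textbf{nondegenerate} at $X$ if any three of $v_1,\dots,v_n$ are linearly independent.
\end{definition}

This condition is open and dense in the data $(x,e_a,w_a)$. For degree correction it says that any three latent positions are linearly independent.

The \textbf{Darboux--Egorov system}, for a symmetric $n\times n$ matrix $\beta(\theta_1,\dots,\theta_n)$ with zero diagonal, is
\begin{equation}\label{eq:de}
\partial_c\beta_{ab}=\beta_{ac}\beta_{cb}\quad(a,b,c\text{ distinct}),\qquad \sum_{c=1}^n\partial_c\beta_{ab}=0 .
\end{equation}
With $E_a=\varepsilon_a\varepsilon_a^\top$ and any fixed $z\in\RR$, it is the Frobenius integrability condition of the linear system
\begin{equation}\label{eq:lax}
\partial_a\Phi=\bigl(zE_a+[\beta,E_a]\bigr)\Phi,\qquad a=1,\dots,n .
\end{equation}
This classical fact is checked in Appendix~\ref{app}.

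\begin{theorem}[Classification of the Largest Flat Models]\label{thm:egorov}
Let $d\ge3$. Near a nondegenerate point, a flat model with $m=n$ has coordinates $\theta$ in which its lift is
\begin{equation}\label{eq:rep}
X(\theta)=\Psi(\theta)^\top V(\theta).
\end{equation}
Here $\Psi\in O(n)$ and $V\in\RR^{n\times d}$ solve \eqref{eq:lax} with $z=0$ and $z=1$ respectively, for one solution $\beta$ of \eqref{eq:de}.

Conversely, take any solution $\beta$ of \eqref{eq:de} near $0$, any $\Psi(0)\in O(n)$, and any $V(0)$ in which every three rows are independent. Then \eqref{eq:lax} and \eqref{eq:rep} define, near $0$, a nondegenerate flat model with $m=n$.
\end{theorem}

\begin{proof}
At a nondegenerate point the $w_a$ are distinct, so some linear combination of the $H_\iota$ has simple spectrum. We may therefore choose the $e_a$ smoothly nearby. The fields $\xi_a=e_av_a^\top=e_ae_a^\top X$ form a frame of $T\tM$, and every tangent vector $Y$ satisfies
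\begin{equation}\label{eq:test}
Y^\top e_c\in\RR v_c\qquad\text{for all }c .
\end{equation}
Write $D_a=D_{\xi_a}$. For $a\ne b$,
\[
[\xi_a,\xi_b]=(D_ae_b)v_b^\top+e_b(D_av_b)^\top-(D_be_a)v_a^\top-e_a(D_bv_a)^\top .
\]
Applying \eqref{eq:test} with $c\ne a,b$ gives $(e_c^\top D_ae_b)v_b-(e_c^\top D_be_a)v_a\in\RR v_c$. By nondegeneracy, both coefficients vanish. Since also $e_a^\top D_be_a=0$, there are functions $\beta_{ab}$ with
\[
D_be_a=\beta_{ab}e_b,\qquad D_bv_a=\xi_b^\top e_a+X^\top D_be_a=\beta_{ab}v_b .
\]
Substituting back,
\[
[\xi_a,\xi_b]=(\beta_{ba}-\beta_{ab})(e_av_b^\top+e_bv_a^\top).
\]
Now \eqref{eq:test} with $c=a$ forces $\beta_{ab}=\beta_{ba}$. So the fields commute, and $\xi_a=\partial_a$ for some local coordinates $\theta$. Set $\beta_{aa}=0$. Orthonormality gives $\partial_ae_a=-\sum_b\beta_{ab}e_b$.

Let $\Psi$ have rows $e_a^\top$. The formulas for the derivatives of the $e_a$ say that $\partial_a\Psi=[\beta,E_a]\Psi$. Since $\Psi$ is invertible, the integrability condition \eqref{eq:de} holds. Since $\partial_aX=\Psi^\top E_a\Psi X$, the matrix $V=\Psi X$ solves \eqref{eq:lax} with $z=1$.

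For the converse, the Frobenius theorem gives $\Psi$ and $V$ near $0$. Because $[\beta,E_a]$ is skew-symmetric, $\Psi$ stays orthogonal and
\[
\partial_a(\Psi^\top V)=\Psi^\top E_aV=e_ae_a^\top X,\qquad e_a:=\Psi^\top\varepsilon_a .
\]
These vectors are horizontal. The $X^\top e_a$ are the rows of $V$, so the $n$ vectors are independent and the nondegeneracy condition holds. Finally, $X$ has the rank of $V(0)$ throughout, so it lies in $\cE$ when that rank is $d$. If the rank is some $d'<d$, the same formulas give a nondegenerate flat model of latent dimension $d'\ge3$.
\end{proof}

Thus every such model is, to first order, degree correction in an orthonormal basis $e_a$ of $\RR^n$. The basis may turn as the network changes, and \eqref{eq:de} describes exactly how. Local analytic solutions of \eqref{eq:de} depend on $\binom n2$ functions of one variable \citep{tsarev,dubrovin}. The freedom therefore drops between $d=2$ and $d=3$, after which the equation for $\beta$ no longer depends on $d$.

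\textbf{An explicit family.}
Ordinary degree correction is the case $\beta=0$, $\Psi=I$. One dressing step gives a family whose basis does turn. Fix $\kappa\ne\pm1$ and a nonzero $p\in\RR^n$. Put $\psi_a=p_ae^{\kappa\theta_a}$, $\Pi_\psi=\psi\psi^\top/\|\psi\|^2$, and
\[
X(\theta)=\Bigl(I-\frac2{1+\kappa}\Pi_\psi\Bigr)Y(\theta),\qquad Y(\theta)=\diag(e^{\theta_1},\dots,e^{\theta_n})\,Y_0 .
\]
With $e_a=(I-2\Pi_\psi)\varepsilon_a$, differentiation gives
\[
\partial_aX=e_a\varepsilon_a^\top\Bigl(I-\frac{2\kappa}{1+\kappa}\Pi_\psi\Bigr)Y=e_ae_a^\top X,
\qquad \beta_{ab}=-\frac{2\kappa\,\psi_a\psi_b}{\|\psi\|^2}\quad(a\ne b).
\]
The factor multiplying $Y$ is invertible, so $Y_0$ can be chosen to start the family at any valid configuration.

\section{Quantitative and statistical limits}\label{sec:stat}

Theorem~\ref{thm:main} leaves open the possibility of a large model whose curvature is nonzero but negligible. We rule this out with a bound that depends only on $m$, $n$ and $\lambda_1$.

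\subsection{A sum-of-squares identity}

Let $Z_1,\dots,Z_m$ be an orthonormal basis of $W_X$. Define the $n\times n$ matrices
\[
T^{\iota\gamma}=\sum_aZ_a\varepsilon_\iota\varepsilon_\gamma^\top Z_a^\top,\qquad T=\sum_aZ_aZ_a^\top .
\]

\begin{theorem}[Curvature Lower Bound]\label{thm:sos}
At every point of every model,
\begin{equation}\label{eq:sos}
\sum_{a,b}\|\{Z_a,Z_b\}\|^2=\frac{2m(m-n)}n+2\Bigl\|T-\frac mnI\Bigr\|^2+\sum_{\iota,\gamma}\|T^{\iota\gamma}-T^{\gamma\iota}\|^2 .
\end{equation}
Consequently,
\[
\sum_{a,b}\|\cF_X(Z_a,Z_b)\|^2\ge\frac{2m(m-n)}{n\lambda_1^2}.
\]
\end{theorem}

\begin{proof}
For a square matrix $A$ we have $\|A-A^\top\|^2=2\|A\|^2-2\tr(A^2)$. Apply this to $A=Z_a^\top Z_b$ and sum over $a,b$. The left side of \eqref{eq:sos} becomes
\[
2\|T\|^2-2\sum_{\iota,\gamma}\langle T^{\iota\gamma},T^{\gamma\iota}\rangle .
\]
Since $\tr T=m$, we have $\|T\|^2=m^2/n+\|T-\frac mnI\|^2$. The $T^{\iota\gamma}$ are the blocks of the orthogonal projection of $\RR^{n\times d}$ onto $W_X$, so $\sum\|T^{\iota\gamma}\|^2=m$. Hence $2\sum\langle T^{\iota\gamma},T^{\gamma\iota}\rangle=2m-\sum\|T^{\iota\gamma}-T^{\gamma\iota}\|^2$. This proves \eqref{eq:sos}. Finally, \eqref{eq:curv} gives $\|\cF_X(Y,Z)\|\ge\|\{Y,Z\}\|/\lambda_1$.
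\end{proof}

The first term on the right of \eqref{eq:sos} cannot be improved by a constant factor. For the split model of type $(k,1,\dots,1)$, with $d$ fixed and $n\to\infty$, both that term and the left side equal $2k(k-1)n+O(1)$.

\subsection{A Cram\'er--Rao bound for alignment}

Suppose the network does not change at all. Fix $P=XX^\top\in\cM\cap\cB_+$, and let $\mathcal I$ be the Fisher information of one graph with independent edges $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i\le j$. Consider an estimator with values in $\cM$ based on $N$ independent graphs. Assume that its error in a chart, multiplied by $\sqrt N$, converges to a centered Gaussian with covariance at least $\mathcal I^{-1}$. By the convolution theorem, the covariance condition holds for every regular estimator with a Gaussian limit \citep[Theorem~8.8]{vdv}.

Apply the estimator to three independent batches, and let $X_1,X_2,X_3$ be lifts of the three estimates. Let $Q_{st}$ minimize $\|X_sQ-X_t\|$ over $O(d)$. The \emph{cycle defect}
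\[
\Delta_N=\|Q_{12}Q_{23}Q_{31}-I\|
\]
does not depend on the choice of lifts.

\begin{corollary}[Noise Alone Produces a Cycle Defect]\label{cor:crb}
As $N\to\infty$, $N\Delta_N$ converges in law to a random variable $\Delta$. If $\cM$ is flat, then $\Delta=0$. If $m>n$, then, with $\nu=\min_{i,j}P_{ij}(1-P_{ij})$,
\[
\EE\Delta^2\ge\frac{3\nu^2}{32\lambda_1^4}\cdot\frac{m(m-n)}n .
\]
\end{corollary}

\begin{proof}
The map $\eta\mapsto(X+\eta)(X+\eta)^\top$ is a local diffeomorphism from $\cH_X$ to $\cB$ at $0$. With probability tending to one, we may thus take $X_s=X+\eta_s$ with $\eta_s\in\cH_X$. The vectors $\sqrt N\eta_s$ converge to independent copies $\zeta_s$ of a centered Gaussian vector in $W_X$.

The rotation $Q_{st}$ is the polar factor in $X_s^\top X_t=e^{\Omega}S$, where $\Omega\to0$ and $S\to G$ in probability. Subtracting the transpose gives
\[
\{\eta_s,\eta_t\}=\{X_s,X_t\}=S\Omega+\Omega S+O(\|\Omega\|^2).
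\]
Hence $N(Q_{st}-I)\to\frac12\cF_X(\zeta_s,\zeta_t)$ jointly in law, and
\[
\Delta=\tfrac12\bigl\|\cF_X(\zeta_1,\zeta_2)+\cF_X(\zeta_2,\zeta_3)+\cF_X(\zeta_3,\zeta_1)\bigr\| .
\]
This vanishes for a flat model. In general the three terms are uncorrelated. Choosing the basis $Z_a$ to diagonalize the covariance of $\zeta_s$, with variances $\sigma_a^2$, we get
\[
\EE\Delta^2=\tfrac34\sum_{a,b}\sigma_a^2\sigma_b^2\,\|\cF_X(Z_a,Z_b)\|^2 .
\]
For $Z\in W_X$ we have $\mathcal I(Z,Z)\le\|ZX^\top+XZ^\top\|^2/\nu\le4\lambda_1\|Z\|^2/\nu$. So $\sigma_a^2\ge\nu/(4\lambda_1)$, and Theorem~\ref{thm:sos} completes the proof.
\end{proof}

\section{Discussion and conclusion}\label{sec:disc}

The number of parameters in a model already forces much of its holonomy. Procrustes transport can be locally independent of the path only with at most one parameter per node. If the holonomy group is no larger than $\SO(k)$ in dimension, about $k$ parameters per node are available. Fewer than $n-1$ constraints remove no holonomy at all. A richer model that needs a consistent gauge must therefore use a different alignment rule, for example the anchor nodes of \citet{dallariva}.

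Several questions remain.
\begin{enumerate}
\item \emph{Intermediate values of $h$.} For $h=\binom k2+j$ with $0<j<k$ and $k+2j>d$, we determine the largest dimension only to within $j$.
\item \emph{Degenerate flat models.} At degenerate points with $d\ge3$, we have only the description in Proposition~\ref{prop:hess}. Those models may combine the free functions of the planar case with the Darboux--Egorov system.
\item \emph{Loops that follow given dynamics.} We allow every contractible loop in a model. Loops made only from the flows of a non-involutive family can give a smaller group. For instance, Laplacian flows with symmetric weights conserve $X^\top\one$, so every rotation they produce fixes that vector. Our theorems do not determine these smaller groups.
\item \emph{Non-contractible loops.} A flat model may still have discrete holonomy, as in the rank-two case of \citet{bisson}. We do not know which groups arise from global solutions of \eqref{eq:de}.
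\end{enumerate}

\appendix

\section{Deferred Proofs}\label{app}

\begin{lemma}[The Exceptional Case $d=4$]\label{lem:four}
If $d=4$, $\hh\ne\so(4)$ and $h\ge4$, then $m\le2n-1$.
\end{lemma}

\begin{proof}
The algebra $\so(4)$ is the orthogonal sum of two ideals isomorphic to $\so(3)$. In any orthonormal basis they are given by
\[
J_{34}=\sigma J_{12},\qquad J_{24}=-\sigma J_{13},\qquad J_{23}=\sigma J_{14},\qquad \sigma=\pm1 .
\]
Since $h\ge4$, $\hh$ meets each ideal nontrivially. If $\hh$ projects onto one of them, its intersection with it is a nonzero ideal of $\so(3)$, hence all of it. As $\hh$ is proper, one of the two projections is not onto. That projection has dimension at most one, because $\so(3)$ has no two-dimensional subalgebra. So one ideal contains a plane $\mathfrak p$ orthogonal to $\hh$.

Fix $X\in\tM$ and work in an eigenbasis of $G$. For nonzero $J\in\mathfrak p$, the matrix $A=\cL_G^{-1}J$ has Pfaffian
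\[
\sigma\left[\frac{J_{12}^2}{(\lambda_1+\lambda_2)(\lambda_3+\lambda_4)}
+\frac{J_{13}^2}{(\lambda_1+\lambda_3)(\lambda_2+\lambda_4)}
+\frac{J_{14}^2}{(\lambda_1+\lambda_4)(\lambda_2+\lambda_3)}\right]\ne0,
\]
so it is invertible. Put $W=W_X+\RR X\subset\cH_X$, which has the same brackets as $W_X$. For $Y,Z\in W$, (H3) gives
\[
0=\langle J,\cL_G^{-1}\{Y,Z\}\rangle=\langle A,\{Y,Z\}\rangle=2\langle YA,Z\rangle .
\]
Thus $WA\subset W^\perp$ in $\RR^{n\times4}$.

Suppose $\dim W\ge2n$. Then $WA=W^\perp$ for every such $A$. Let $A_1,A_2$ come from a basis of $\mathfrak p$, and put $C=A_1A_2^{-1}$. We get $XC\in W$, so $GC$ is symmetric. Since $G$ is positive definite, $C$ has a real eigenvalue $\tau$. Then $A_1-\tau A_2$ is singular, although it comes from a nonzero element of $\mathfrak p$. This contradiction gives $m\le\dim W\le2n-1$.
\end{proof}

\textbf{Integrability of \eqref{eq:lax}.}
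Put $\Gamma_a=[\beta,E_a]$ and $A_a=zE_a+\Gamma_a$. The Frobenius condition is $\partial_bA_a-\partial_aA_b+[A_a,A_b]=0$ for $a\ne b$. The coefficient of $z^2$ is $[E_a,E_b]=0$. By the Jacobi identity, the coefficient of $z$ is $[\beta,[E_a,E_b]]=0$. What remains is the skew-symmetric matrix
\[
\Theta=\partial_b\Gamma_a-\partial_a\Gamma_b+[\Gamma_a,\Gamma_b].
\]
The only nonzero entries of $\Gamma_a$ are $(\Gamma_a)_{ca}=-(\Gamma_a)_{ac}=\beta_{ca}$ for $c\ne a$. For $c,c'\notin\{a,b\}$ we obtain $\Theta_{cc'}=0$ and
\[
\Theta_{ca}=\partial_b\beta_{ca}-\beta_{cb}\beta_{ba},\qquad
\Theta_{cb}=-\partial_a\beta_{cb}+\beta_{ca}\beta_{ab},\qquad
\Theta_{ba}=(\partial_a+\partial_b)\beta_{ab}+\sum_{c\ne a,b}\beta_{ac}\beta_{cb}.
\]
The first two expressions vanish for all indices exactly when the first equation of \eqref{eq:de} holds. In that case the third equals $\sum_c\partial_c\beta_{ab}$, which gives the second equation. \qed

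\end{document}
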